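# Model Uncertainty Can Make Nash Equilibria of Two-Player Markov Games Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov games model players who compete in an environment whose transition kernel is known only up to an uncertainty set. Existing work treats this uncertainty as an added burden and turns to correlated equilibria, since Nash equilibria are PPAD-hard even without it. We show that uncertainty can remove this hardness. Take any two-player general-sum game whose state contains one payoff-irrelevant bit with a bias that is uncertain by $\beta$. In time polynomial in the game and $\log(1/\epsilon)$, we compute an $\epsilon$-robust correlated equilibrium that needs no mediator after the first $\mathcal O(\beta^{-2}\log(H/\epsilon))$ steps. If those steps are idle or turn-based, it is a robust *Nash* equilibrium. Under an exploration assumption, this Nash equilibrium can also be learned in a number of episodes nearly linear in the number of actions. We prove that the dependence of the number of initial steps on $\beta$ and $\epsilon$ is optimal, and that the three-player problem remains PPAD-hard after logarithmically many steps.

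**Keywords:** robust Markov games, model uncertainty, robust Nash equilibrium, PPAD, decentralized learning

## 1 Introduction

In a robust Markov game, each player evaluates a joint policy under the transition kernel that is worst for that player (Kardeş et al., 2011). The basic solution concept is the robust Nash equilibrium (NE). It includes the ordinary NE as a special case, so computing it is PPAD-hard already for two players (Chen et al., 2009).

For this reason Ma et al. (2023) introduced the robust correlated equilibrium (CE), in which a mediator sends private recommendations. They show that robust CE need not be robust NE, and they learn robust CE when the uncertainty sets have small diameter. They also observe that different players generally have different worst-case kernels, and that uncertainty can destroy the tractability of zero-sum games.

The hardness inherited from ordinary games, however, comes from instances with no uncertainty. It says nothing about players who have watched an uncertain environment for a while. We therefore ask **two questions**: (i) can the disagreement between worst-case kernels make the mediator unnecessary, so that robust NE become tractable; and (ii) how much uncertainty does this take?

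### 1.1 Our Contributions

We use the policies, robust values and equilibrium notions of Ma et al. (2023).

- We introduce the *split equilibrium* of a bimatrix game, a pair of mixed profiles in which each player needs to best respond only once. We compute it from logarithmically many zero-sum games (Proposition 4).
- For two-player games with one irrelevant bit of uncertain bias, we efficiently dispense with the mediator after logarithmically many steps. This gives a polynomial-time algorithm for robust NE when those steps are idle or turn-based (Theorem 5). Rewards and the dynamics of the rest of the state are arbitrary. Theorem 6 extends the bound to every two-player game.
- We learn these robust NE in $\widetilde{\mathcal O}(AH^5p_{\min}^{-1}\epsilon^{-2})$ episodes. The players keep their strategies private and exchange one number each per episode (Theorem 8).
- For a one-shot game preceded by any fixed uncertain process, we determine the best efficiently attainable Nash gap up to a universal constant, assuming the Exponential Time Hypothesis for PPAD. For contaminated coins, we find the exact exponent at which PPAD-hardness begins (Theorem 9). Three players remain hard (Theorem 10).

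As in Definition 5 of Ma et al. (2023), equilibrium is judged at the start of the episode. Our equilibria are generally not subgame perfect.

### 1.2 Related Work

**Robust Markov games:** Shi et al. (2024) bound the sample complexity of robust NE, using a Nash solver at every stage and a number of samples proportional to the number of joint actions. Jiao and Li (2024) and Wang (2026) avoid the joint action space for coarse correlated equilibria. McMahan et al. (2024) prove hardness for robust zero-sum games and identify a tractable subclass of them. Mazumdar et al. (2025) obtain tractability from risk aversion combined with bounded rationality, which replaces best responses by quantal responses. We know of no earlier result in which transition uncertainty makes robust NE tractable for arbitrary general-sum rewards.

**Ambiguous devices:** Aumann (1974) showed that differing beliefs about irrelevant events create new equilibria. Riedel and Sass (2014) let players randomize with ambiguous urns. Grant and Stauber (2022) show that an ambiguous mediator, combined with delegation, can support outcomes that dominate CE. We use only public states, and we study computation.

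**Equilibrium computation:** The weighted zero-sum games below come from the $\lambda$-transfer method of Shapley (1969). Adsul et al. (2021) use binary search over zero-sum games to solve games of rank one. Repeated games show a similar division between two players (Littman and Stone, 2005) and three (Borgs et al., 2010). Our algorithm uses neither repetition nor threats, but Theorem 10 borrows the gadget of Borgs et al.

## 2 Preliminaries of Robust Markov Games

A game has horizon $H$, a set $\mathcal S$ of $S$ states, and rewards $r_h^{(j)}(s,a)\in[0,1]$. Each player has at most $A$ actions, and we let action sets depend on $(h,s)$. There are two players except in Theorem 10. A step is *turn-based* if at every state at most one player has several actions. This includes idle steps, where nobody has a choice.

The transition row at $(h,s,a)$ lies in a nonempty compact set $\mathcal P_h(s,a)$, and $\mathcal P=\bigotimes_{h,s,a}\mathcal P_h(s,a)$. Write

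$$\sigma_{h,s,a}(V)=\min_{p\in\mathcal P_h(s,a)}\langle p,V\rangle .$$

For computational statements, we assume that $\sigma$ can be approximated within $\mathfrak e$ in time polynomial in the input and $\log(1/\mathfrak e)$.

A joint policy $\pi$ maps each history $\omega_h=(s_{1:h},a_{1:h-1})$ to a distribution over joint actions. It is a *product policy* if all these distributions are products. Its robust value is

$$\boldsymbol V_\pi^{(j)}(s)=\min_{\mathbb P\in\mathcal P}\mathbb E\Big[\sum_{h=1}^H r_h^{(j)}(s_h,a_h)\,\Big|\,s_1=s,\pi,\mathbb P\Big].$$

A *modification* $\phi$ of player $j$ replaces the action recommended to $j$ by a random action, which may depend on the recommendation and the history.

**Definition 1 (Robust CE and NE)** *Let*

$$\operatorname{Gap}(\pi)=\max_{j,s}\ \sup_\phi\big[\boldsymbol V^{(j)}_{\phi\circ\pi}(s)-\boldsymbol V^{(j)}_\pi(s)\big].$$

*A policy with gap at most $\epsilon$ is an $\epsilon$-robust CE. If it is a product policy, it is an $\epsilon$-robust NE.*

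Modifications of a product policy generate exactly the unilateral deviations, so this is the usual Nash gap.

**Definition 2 (Ambiguous Bit)** *A game has a $\beta$-ambiguous bit, $\beta\in(0,1]$, if $\mathcal S=\mathcal S_0\times\{1,2\}$ and the following hold.*

1. *Action sets, rewards and uncertainty sets do not depend on the current bit.*
2. *For all $h,s,a$, each $j\in\{1,2\}$, and each $V$ that ignores the bit, some minimizer in $\sigma_{h,s,a}(V)$ makes the next bit equal to $j$ with probability at least $(1+\beta)/2$.*

**Example 1** Append an independent fair coin to the state of any nominal game, and form the usual uncertainty sets around the resulting rows $p$.

For the $R$-contamination set $\{(1-R)p+Rq:q\in\Delta(\mathcal S)\}$, a minimizer puts $q$ on a lowest-value state, whose bit can be chosen freely. So $\beta=R$.

For the total-variation ball of radius $\rho$, a minimizer removes mass $\rho$ from the highest-value states, equally from both bits, and puts it on a lowest-value state with bit $j$. So $\beta=\rho$.

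One can also append to any robust game an independent coin whose probability of showing $1$ is only known to lie in $[\frac{1-\beta}2,\frac{1+\beta}2]$.

## 3 One-Shot Games with an Uncertain Coin

We first study a bimatrix game played after a public coin whose law is completely unknown.

### 3.1 Split Equilibrium

Let $u_1,u_2$ be payoffs in $[0,1]$. For a distribution $z$ over joint actions, write $u_j(z)$ for the expected payoff, and let

$$b_j(z)=\max_f\ \mathbb E_{a\sim z}\,u_j(f(a_j),a_{-j}),$$

where $f$ ranges over maps from player $j$'s actions to themselves. For product $z$, this is the best-response payoff.

**Definition 3 (Split Equilibrium)** *Two product distributions $z^1,z^2$ form an $\eta$-split equilibrium if*

$$b_j(z^j)\le \min\{u_j(z^1),u_j(z^2)\}+\eta\qquad(j=1,2).\tag{1}$$

Suppose the players use $z^j$ when the coin shows $j$. Following this policy guarantees player $j$ the minimum in (1). Any deviation has robust value at most $b_j(z^j)$, because the coin might always show $j$. The policy is therefore an $\eta$-robust NE.

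### 3.2 Properties of Split Equilibrium

Every NE $z$ gives a split equilibrium $(z,z)$, but there can be very different ones.

**Example 2** For $0<\kappa<1/4$, consider the symmetric game with row payoffs

| | L | F | N |
|---|---|---|---|
| **L** | $0$ | $1-2\kappa$ | $0$ |
| **F** | $1-2\kappa$ | $1-\kappa$ | $\kappa$ |
| **N** | $0$ | $1$ | $2\kappa$ |

Strict dominance removes L and then F, so the only CE pays $2\kappa$. Yet $z^1=(\mathrm F,\mathrm L)$ and $z^2=(\mathrm L,\mathrm F)$ form an exact split equilibrium, which guarantees both players $1-2\kappa$.

To compute a split equilibrium, consider the zero-sum games $M_\lambda=\lambda u_1-(1-\lambda)u_2$ for $\lambda\in[0,1]$. Their duality gaps are

$$g_\lambda(x,y)=\max_{x'}M_\lambda(x',y)-\min_{y'}M_\lambda(x,y').$$

We use three operations.

- **(O1)** Given $\lambda$, find $(x,y)$ with $g_\lambda(x,y)\le\eta$.
- **(O2)** Given $(x,y)$, find an $\eta$-best response $x'$ to $y$ for $u_1$, and an $\eta$-best response $y'$ to $x$ for $u_2$.
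- **(O3)** Estimate $u_j(z)$ within $\eta$.

A *candidate* $t=(x,y,x',y')$ represents the profiles $z^1=(x',y)$ and $z^2=(x,y')$. Put

$$d_1(t)=u_1(z^2)-u_1(z^1),\qquad d_2(t)=u_2(z^1)-u_2(z^2).$$

> **Algorithm 1: SPLIT**
>
> **Initialize:** Set $k=\lceil\log_2(1/\eta)\rceil$, $\lambda^1=1$ and $\lambda^2=0$. For $j=1,2$, build $t^j$ by (O1) at $\lambda^j$, followed by (O2).
>
> To *insert* $t$, estimate $d_1(t)$ and $d_2(t)$ by (O3), let $j$ index the larger estimate, and set $t^j\leftarrow t$.
>
> **Phase 1** ($k$ rounds): Build $t$ by (O1) at $\lambda=(\lambda^1+\lambda^2)/2$, followed by (O2). Insert it, and set $\lambda^j\leftarrow\lambda$ for the same $j$.
>
> **Phase 2** ($k$ rounds): Average the $(x,y)$ parts of $t^1$ and $t^2$, complete the result by (O2), and insert it.
>
> **Phase 3** ($k$ rounds): Insert $(t^1+t^2)/2$.
>
> **Output:** The two profiles represented by $t^1$.

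**Proposition 4** *For every bimatrix game and $\eta\in(0,1/2)$, Algorithm 1 returns a $14\eta$-split equilibrium after $\mathcal O(\log(1/\eta))$ operations. It can be implemented in time polynomial in the game and $\log(1/\eta)$.*

## 4 Robust Split Value Iteration

### 4.1 Algorithm Design

We run robust backward induction (Iyengar, 2005; Nilim and El Ghaoui, 2005), solving each stage game by a split equilibrium. A *selector* $\theta_h(\omega_h)\in\{1,2\}$ then decides which profile is played. We use two selectors, with ties resolved as $1$.

- The *majority selector* returns the majority of the bits of $s_2,\dots,s_h$.
- The *likelihood selector* for kernels $\mathbb P^1,\mathbb P^2$ returns the $j$ that maximizes $L^j(\omega_h)=\prod_{\ell<h}\mathbb P^j_\ell(s_{\ell+1}|s_\ell,a_\ell)$.

> **Algorithm 2: Robust Split Value Iteration**
>
> **Input:** $\epsilon\in(0,1)$, $T\in\{0,\dots,H\}$, and an approximation $\widehat\sigma$ with error $\mathfrak e\le\epsilon/(4H)$.
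>
> **Initialize:** $\eta=\epsilon/(60H^2)$ and $W^{(1)}_{H+1}=W^{(2)}_{H+1}=0$.
>
> **For** $h=H,\dots,1$ and each state $s$:
> 1. Let $u_j(a)=\big(r_h^{(j)}(s,a)+\widehat\sigma_{h,s,a}(W^{(j)}_{h+1})\big)/H$, with $\widehat\sigma$ clipped to $[0,H-h]$.
> 2. If $h>T$, obtain $(z^1_{h,s},z^2_{h,s})$ from Algorithm 1. Otherwise let $z^1_{h,s}=z^2_{h,s}$ be a CE of $(u_1,u_2)$. If only one player has a choice in the latter case, use an $\eta$-optimal action.
> 3. Set $W_h^{(j)}(s)$ to $H$ times the (O3) estimate of $u_j(z^j_{h,s})$, clipped to $[0,H-h+1]$.
>
> **Output:** $\pi_h(\cdot|\omega_h)=z^{\theta_h(\omega_h)}_{h,s_h}$.

With an ambiguous bit, we solve each state of $\mathcal S_0$ once, so that the tables $W$ ignore the bit.

### 4.2 Accuracy and Complexity Analysis

**Theorem 5** *Suppose a two-player game has a $\beta$-ambiguous bit. Algorithm 2 with the majority selector runs in time polynomial in the game and $\log(1/\epsilon)$. Its output uses product distributions at every step after $T$, and*

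$$\operatorname{Gap}(\pi)\le\epsilon+H^2e^{-\beta^2T/2}.$$

*In particular, if $T\ge2\beta^{-2}\ln(H^2/\epsilon)$ and the first $T$ steps are turn-based, then $\pi$ is a $2\epsilon$-robust NE. For $\beta=1$, this conclusion already holds with $T=1$.*

The bit only serves to ensure that the players' worst-case kernels can be chosen to differ. The next result needs no bit. Let

$$Q_h^{(j)}(s,a)=r_h^{(j)}(s,a)+\sigma_{h,s,a}(W^{(j)}_{h+1}),\qquad w_h=\max_{j,s,a,a'}\big[Q_h^{(j)}(s,a)-Q_h^{(j)}(s,a')\big]\le H.$$

For $\mathbb P^1,\mathbb P^2\in\mathcal P$, define their separation and their distance from being worst-case:

$$\beta_h=\min_{s,a}\operatorname{TV}\big(\mathbb P^1_h(\cdot|s,a),\mathbb P^2_h(\cdot|s,a)\big),$$

$$c_h=\max_{j,s,a}\big[\langle\mathbb P^j_h(\cdot|s,a),W^{(j)}_{h+1}\rangle-\sigma_{h,s,a}(W^{(j)}_{h+1})\big].$$

**Theorem 6** *Take any two-player game and any $\mathbb P^1,\mathbb P^2\in\mathcal P$, which may be chosen after the tables $W$ are computed. Algorithm 2 with the likelihood selector satisfies*

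$$\operatorname{Gap}(\pi)\le\epsilon+\sum_{h=1}^Hc_h+\sum_{h>T}w_h\prod_{\ell<h}\sqrt{1-\beta_\ell^2}.$$

**Corollary 7** *In every two-player $R$-contamination game with $R>0$ and $S\ge2$, a product policy with gap $\mathcal O(R^{-3}+R^{-2}\log H)$ can be computed in polynomial time.*

We next turn to learning. As in Ma et al. (2023), player $j$ sees the state, its own reward, and the value $\widehat\sigma_{h,s_h,a_h}(V)$ for its own table $V$. Here $\widehat\sigma$ is a fixed map with error at most $\mathfrak e$. We use a conditional form of their exploration assumption: given the earlier episodes, and under any policy, each state is reached at each step with probability at least $p_{\min}>0$. Unlike them, we let each player send the other one number per episode.

**Theorem 8** *Suppose the game has a $\beta$-ambiguous bit, its first $T\ge2\beta^{-2}\ln(H^2/\epsilon)$ steps are turn-based, and $\mathfrak e\le\epsilon/(4H)$. With probability at least $1-\delta$, the players can learn a $2\epsilon$-robust NE in*

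$$\widetilde{\mathcal O}\big(AH^5p_{\min}^{-1}\epsilon^{-2}\big)$$

*episodes, where logarithms of $S,A,H,1/\epsilon,1/\delta$ are hidden. Each player stores only its own strategies.*

For comparison, Theorem 13 of Ma et al. (2023) gives $\widetilde{\mathcal O}(SA^2H^5p_{\min}^{-2}\epsilon^{-2})$ episodes for robust CE, with any number of players and uncertainty diameter $D<p_{\min}/H$. Without uncertainty, even a constant-accuracy NE of a bimatrix game requires $A^{2-o(1)}$ bits of communication (Göös and Rubinstein, 2018).

**Technical novelty of Theorems 5, 6 and 8.**

- Solving $M_\lambda$ makes one weighted average of $d_1$ and $d_2$ nonnegative *whatever* the responses $x',y'$ are. The responses can therefore be selfish, and the remaining search is one-dimensional.
- A deviation needs to be unprofitable under only one kernel, whereas obedience must be safe under all kernels. Condition (1) provides both from a single value table per player, however often the selector switches.

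### 4.3 Lower Bounds

A *prelude* $\Gamma$ consists of $T$ steps with no choices and no rewards, in which the first uncertainty set does not depend on the initial state. For a one-shot game $G$ with payoffs in $[0,1]$, let $\Gamma[G]$ be the game that plays $G$ at step $T+1$ in every state. A kernel $\mathbb P$ induces a law $\mu_{\mathbb P}$ on histories $\omega=s_{2:T+1}$. Define the *overlap*

$$\tau(\Gamma)=\min_{\mathbb P,\mathbb P'\in\mathcal P}\sum_\omega\min\{\mu_{\mathbb P}(\omega),\mu_{\mathbb P'}(\omega)\}.$$

Algorithms must output policies whose action probabilities can be evaluated in polynomial time at any history.

**Theorem 9** *For two players, the following hold.*

1. *For every fixed $\Gamma$, a $(\tau(\Gamma)+\epsilon)$-robust NE of $\Gamma[G]$ is computable in time polynomial in $G$ and $\log(1/\epsilon)$.*
2. *Assume the Exponential Time Hypothesis for PPAD. There is a universal $c_0>0$ such that, for every fixed $\Gamma$ with $\tau(\Gamma)>0$, no polynomial-time algorithm computes a $c_0\tau(\Gamma)$-robust NE of $\Gamma[G]$.*
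3. *Fix a rational $R\in(0,1)$. Let $\Gamma$ consist of $T$ fair coins under $R$-contamination, with $T$ given in unary. A robust NE with gap $2(1-R^2)^{T/2}$ is computable in polynomial time. For every fixed $c>0$, computing one with gap $(1-R^2)^{(1+c)T/2}$ is PPAD-hard.*

For a single coin with uncertainty diameter $D$, we have $\tau=1-D$. The efficiently attainable gap is then $\Theta(1-D)$, which *decreases* as uncertainty grows. Item 3 shows that, for $\beta$ bounded away from $1$, the order $\beta^{-2}\log(1/\epsilon)$ in Theorem 5 cannot be improved unless PPAD is solvable in polynomial time.

**Theorem 10** *For three players and every fixed $c>0$, computing an $A^{-c}$-robust NE of $\Gamma[G]$ is PPAD-hard. This holds for every fixed prelude, even with $\tau(\Gamma)=0$. It also holds for every polynomial-time constructible family of preludes with $S^T\le A^{\mathcal O(1)}$.*

## 5 Conclusion

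When two players' worst-case kernels differ, the public history soon distinguishes them. From then on, robust equilibrium requires only a split equilibrium at each stage, and this can be found by linear programming. In this setting the mediator is needed only for the first few steps. Our three-player lower bound enumerates histories, and it leaves open the complexity of three-player games after preludes of polynomial length.

## Appendix A. Proof of Proposition 4

For every candidate and every $\lambda\in[0,1]$,

$$\lambda d_1(t)+(1-\lambda)d_2(t)=M_\lambda(x,y')-M_\lambda(x',y)\ge-g_\lambda(x,y).\tag{2}$$

**Step 1: every inserted candidate has $\max(d_1,d_2)\ge-3\eta$.** In Phase 1 this follows from (2) and (O1).

At the end of Phase 1, $|\lambda^1-\lambda^2|\le\eta$. The entries of $M_{\lambda^1}-M_{\lambda^2}=(\lambda^1-\lambda^2)(u_1+u_2)$ then lie in an interval of length $2\eta$. Hence both stored pairs $(x,y)$ satisfy $g_{\lambda^1}\le3\eta$. All later pairs lie on the segment between them, and $g_{\lambda^1}$ is convex. So (2) with $\lambda=\lambda^1$ proves the claim for Phases 2 and 3.

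**Step 2: $d_j(t^j)\ge-7\eta$ throughout.** Initially this follows from (2) at $\lambda=1$ and $\lambda=0$. At an insertion, each $d_j$ is estimated within $2\eta$. The chosen index therefore satisfies $d_j\ge\max(d_1,d_2)-4\eta\ge-7\eta$.

**Step 3: the final responses are $3\eta$-best responses.** Each round of Phase 2 halves the total-variation distance between the stored strategies $x$, and between the stored strategies $y$. After Phase 2, both distances are at most $\eta$.

Changing one player's strategy by $\eta$ in total variation changes any payoff by at most $\eta$. So each $x'$ stored at the end of Phase 2 is a $3\eta$-best response to every $y$ on the remaining segment. The same holds for mixtures of these two responses, which are the only ones used in Phase 3. The argument for $y'$ is identical. Thus the output satisfies $b_j(z^j)\le u_j(z^j)+3\eta$.

**Step 4: conclusion.** After Phase 3, each of the four components of $t^1$ is within $\eta$ of the corresponding component of $t^2$. Hence

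$$d_2(t^1)\ge d_2(t^2)-4\eta\ge-11\eta,\qquad d_1(t^1)\ge-7\eta.$$

So $u_j(z^j)\le u_j(z^{3-j})+11\eta$ for both $j$. Together with Step 3, this gives (1) with error $14\eta$.

Operation (O1) is a linear program, (O2) is a maximum over actions, and (O3) is an evaluation. The weights $\lambda$ have $\mathcal O(k)$ bits. Within each of Phases 2 and 3, the averaged strategies are dyadic combinations of two fixed vectors. All numbers therefore have polynomial length. ∎

## Appendix B. Proofs of Theorem 5, Theorem 6 and Corollary 7

These proofs use Lemmas 11–13 of Appendix E.

**Running time.** Each stage requires Algorithm 1 or one linear program for a CE. We round the estimates in (O3) to $\mathcal O(\log(1/\eta))$ bits, so the length of the entries of $W$ does not grow during backward induction. Both selectors can be evaluated in polynomial time, the second one for rational kernels.

**Proof of Theorem 5.** The table $W^{(j)}_{h+1}$ ignores the bit. For each $(h,s,a)$, let $\mathbb P^j_h(\cdot|s,a)$ be the minimizer that Definition 2 provides for this table and the value $j$. Since $\mathcal P$ is a product, $\mathbb P^j\in\mathcal P$. All $c_h$ vanish. Lemma 12 and Lemma 13(a) give

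$$\operatorname{Gap}(\pi)\le\epsilon+\sum_{h>T}He^{-\beta^2(h-1)/2}\le\epsilon+H^2e^{-\beta^2T/2}.$$

If $\beta=1$, then $\theta_h=j$ almost surely under $\mathbb P^j$ for all $h\ge2$, so $T=1$ gives gap at most $\epsilon$. Algorithm 1 returns product distributions, and every distribution at a turn-based step is a product. ∎

**Proof of Theorem 6.** Substitute Lemma 13(b) into Lemma 12. ∎

**Proof of Corollary 7.** Take $T=0$ and $\epsilon=1/2$. Write $\operatorname{sp}$ for the maximum minus the minimum. For contamination sets,

$$\sigma_{h,s,a}(V)=(1-R)\langle p,V\rangle+R\min V,$$

where $p$ is the nominal row. So $\operatorname{sp}(Q_h^{(j)})\le1+(1-R)\operatorname{sp}(W^{(j)}_{h+1})$, with the span taken over all $(s,a)$.

By Lemma 11, $W_h^{(j)}(s)$ is within $1/2$ of an average of $Q_h^{(j)}(s,\cdot)$. Hence $\operatorname{sp}(W_h^{(j)})\le2+(1-R)\operatorname{sp}(W^{(j)}_{h+1})$. Induction gives $\operatorname{sp}(W_h^{(j)})\le2/R$ and $w_h\le2/R$. It follows that $c_h\le2$ for any kernels.

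Let $N=\lceil2R^{-2}\ln H\rceil$. In the first $N$ steps, let $\mathbb P^1$ and $\mathbb P^2$ put their contamination on two different states, so that $\beta_h=R$. In later steps, use worst-case rows, so that $c_h=0$. Theorem 6 bounds the gap by

$$\frac12+2N+\frac2R\Big(\sum_{i\ge0}e^{-R^2i/2}+He^{-R^2N/2}\Big)=\mathcal O(R^{-2}\log H+R^{-3}).\qquad∎$$

## Appendix C. Proof of Theorem 8

The players carry out Algorithm 2 for $h=H,\dots,1$, acting arbitrarily at the steps not being processed. While they process step $h$, the tables $W_{h+1}$ are fixed. A visit to $s$ at step $h$ is then one play of the fixed game $(u_1,u_2)$, made with fresh randomness. Player $j$ observes $u_j(a)$ and sends it to the other player.

Each operation can be performed, with failure probability $\delta'$, in $n=\mathcal O(A\eta^{-2}\log(2A/\delta'))$ plays.

- **(O1).** We use EXP3.P (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 3.2). Against an adaptive opponent, with payoffs in an interval of length one, its realized regret after $n$ rounds is $\mathcal O(\sqrt{nA\log(2A/\delta')})$ with probability at least $1-\delta'/2$. Player 1 runs it on $M_\lambda(a)$ and player 2 on $-M_\lambda(a)$. Let $x,y$ be their empirical action frequencies. The two realized regrets sum to exactly $n\,g_\lambda(x,y)$, so $g_\lambda(x,y)\le\eta$.
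- **(O2).** One player samples from its stored strategy. The other tries each action $\mathcal O(\eta^{-2}\log(2A/\delta'))$ times and keeps the empirical best. They then exchange roles. Hoeffding's inequality gives the required accuracy. This also handles the turn-based steps.
- **(O3).** The players sample the profile and average the payoffs, and Hoeffding's inequality applies again.

Player 1 holds $x,x'$ and player 2 holds $y,y'$. Averages are formed locally, and insertions depend only on the exchanged numbers. The majority selector requires no knowledge of the model.

There are $\mathcal O(SH\log(1/\eta))$ operations in total. Choose $\delta'$ so that all succeed with probability at least $1-\delta/2$. Each pair $(h,s)$ needs

$$n'=\mathcal O(n\log(1/\eta))=\widetilde{\mathcal O}(AH^4\epsilon^{-2})$$

visits. In $K$ episodes, its number of visits stochastically dominates $\operatorname{Bin}(K,p_{\min})$. By a Chernoff bound and a union bound, $K=\mathcal O((n'+\log(SH/\delta))/p_{\min})$ episodes per step suffice for all pairs, with probability at least $1-\delta/2$. Summing over the $H$ steps gives the stated number of episodes. On the success event, the gap bound of Theorem 5 applies. ∎

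## Appendix D. Proofs of Theorem 9 and Theorem 10

We use two results on $A\times A$ games with payoffs in $[0,1]$. For every fixed $c'>0$, computing an $A^{-c'}$-NE is PPAD-hard (Chen et al., 2009). There is a constant $\epsilon_0>0$ such that, under the Exponential Time Hypothesis for PPAD, computing an $\epsilon_0$-NE takes time $A^{\log^{1-o(1)}A}$ (Rubinstein, 2016).

**Proof of Theorem 9.**

*Item 1.* Let $\mathbb P^1,\mathbb P^2$ attain $\tau=\tau(\Gamma)$. Their likelihood selector is a fixed finite table. Its two error probabilities sum to $\sum_\omega\min\{\mu_{\mathbb P^1}(\omega),\mu_{\mathbb P^2}(\omega)\}=\tau$.

Use this selector to choose between the profiles of an $\epsilon$-split equilibrium of $G$. Player $j$ receives at least $\min_iu_j(z^i)$ under every kernel. Under $\mathbb P^j$, any deviation yields at most $b_j(z^j)+\tau$. By (1), the gap is at most $\tau+\epsilon$.

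*Item 2.* Let $\pi$ be an $\epsilon$-robust NE. Let $U_j(\omega)$ and $\Delta_j(\omega)\ge0$ be player $j$'s payoff and best-response gain in the profile played after $\omega$. Consider the deviation that best responds after every history, and let $\mu_j$ be the law of $\omega$ under a worst-case kernel for this deviation. Then

$$\mathbb E_{\mu_j}[U_j+\Delta_j]\le\boldsymbol V_\pi^{(j)}+\epsilon\le\mathbb E_{\mu_j}[U_j]+\epsilon.$$

So $\mathbb E_{\mu_j}\Delta_j\le\epsilon$, and therefore

$$\sum_\omega\min\{\mu_1(\omega),\mu_2(\omega)\}\,\big(\Delta_1(\omega)+\Delta_2(\omega)\big)\le2\epsilon.$$

The weights sum to at least $\tau$. Thus

$$\text{the profile played after some history is a }(2\epsilon/\tau)\text{-NE of }G.\tag{3}$$

For fixed $\Gamma$, this history can be found by enumeration. Take $c_0=\epsilon_0/2$.

*Item 3.* Let $\nu_\pm$ be the coins that show $1$ with probability $(1\pm R)/2$. By Lemma 13(b), the likelihood selector for $\nu_+^{\otimes T}$ and $\nu_-^{\otimes T}$ errs with probability at most $(1-R^2)^{T/2}$. The argument of item 1, with a split equilibrium of this accuracy, gives the algorithm.

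For hardness we bound $\tau$ from below, using the simulation argument of Kairouz et al. (2015). Feed $\nu_+$ and $\nu_-$ through a common binary channel, and record the two probabilities of output $1$. The attainable pairs form a convex set. This set contains the four corners of $[\frac{1-R}2,\frac{1+R}2]^2$, which arise from the identity, the flip, and two channels that ignore their input. It therefore contains every pair of admissible rows.

Given $\mathbb P,\mathbb P'\in\mathcal P$, apply such channels in sequence, choosing each according to the step and the previous output. This maps $\nu_+^{\otimes T}$ to $\mu_{\mathbb P}$ and $\nu_-^{\otimes T}$ to $\mu_{\mathbb P'}$. A channel cannot increase total variation, so it cannot decrease overlap. For even $T$, counting only balanced sequences gives

$$\tau\ge\binom T{T/2}\Big(\frac{1-R^2}4\Big)^{T/2}\ge\frac{(1-R^2)^{T/2}}{T+1}.$$

Take $T=2\lceil\log_2A\rceil$. By (3), a robust NE with gap $(1-R^2)^{(1+c)T/2}$ contains an approximate NE of $G$ with error

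$$2(T+1)(1-R^2)^{cT/2}\le A^{-c'},$$

for some constant $c'>0$ and all large $A$. We find it by checking the $2^T\le4A^2$ histories. ∎

**Proof of Theorem 10.** Given a bimatrix game $(u_1,u_2)$, we use the construction of Borgs et al. (2010). Players 1 and 2 choose $a=(a_1,a_2)$. Player 3 names a player $i\in\{1,2\}$ and an action $b$ of that player. The payoffs are

$$v_3=u_i(b,a_{-i})-u_i(a),\qquad v_i=-v_3,\qquad v_{3-i}=0.$$

Let $G$ have rewards $(1+v_j)/2$. An $\epsilon$-robust NE of $\Gamma[G]$ has gap $2\epsilon$ in the units of $v$, which we now use.

Suppose player $j\in\{1,2\}$ plays a best response in the bimatrix game after every history. The other two players act independently given the history, so its expected $v_j$ is nonnegative at every history. Hence its equilibrium robust value is at least $-2\epsilon$. Since $v_1+v_2+v_3=0$, player 3's equilibrium payoff is at most $4\epsilon$ under every kernel.

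By best responding after every history, player 3 obtains $\max\{\Delta_1(\omega),\Delta_2(\omega)\}$, where $\Delta_j$ is the best-response gain in the bimatrix game. This deviation has robust value at most $6\epsilon$. So after some history, players 1 and 2 use a $6\epsilon$-NE of $(u_1,u_2)$. Enumerating the $S^T$ histories finds it, and the result of Chen et al. (2009) completes the proof. ∎

## Appendix E. Supporting Lemmas

Write $Q_h^{(j)}(s,z)$ for the expectation of $Q_h^{(j)}(s,\cdot)$ under $z$. Write $B_h^{(j)}(s,z)\ge Q_h^{(j)}(s,z)$ for the quantity $b_j(z)$ formed with these payoffs.

**Lemma 11** *For all $h,s$ and $i,j\in\{1,2\}$, Algorithm 2 satisfies*

$$B_h^{(j)}(s,z^j_{h,s})\le W_h^{(j)}(s)+\frac\epsilon{2H},\qquad Q_h^{(j)}(s,z^i_{h,s})\ge W_h^{(j)}(s)-\frac\epsilon{2H}.$$

**Proof** Inequality (1) holds with error $14\eta$ at every stage, by Proposition 4 for $h>T$ and by construction for $h\le T$. Since $b_j(z^j)\ge u_j(z^j)$, we get

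$$b_j(z^j)\le u_j(z^j)+14\eta,\qquad u_j(z^i)\ge u_j(z^j)-14\eta.$$

Both clippings in Algorithm 2 are to intervals that contain the quantity being estimated. Hence $|W_h^{(j)}(s)-Hu_j(z^j)|\le H\eta$, and $|Hu_j(a)-Q_h^{(j)}(s,a)|\le\mathfrak e$ for all $a$. The total error is at most $15H\eta+\mathfrak e\le\epsilon/(2H)$. ∎

**Lemma 12** *For any selector, any $\mathbb P^1,\mathbb P^2\in\mathcal P$, any initial state $s$, and any modification $\phi$ of player $j$,*

$$\boldsymbol V^{(j)}_{\phi\circ\pi}(s)-\boldsymbol V^{(j)}_\pi(s)\le\epsilon+\sum_hc_h+\sum_{h>T}w_h\Pr\nolimits_{\phi\circ\pi,\mathbb P^j}(\theta_h\ne j).$$

**Proof** Put $X_h=r_h^{(j)}(s_h,a_h)+W^{(j)}_{h+1}(s_{h+1})-W_h^{(j)}(s_h)$. The total reward equals $W_1^{(j)}(s)+\sum_hX_h$.

Under $\pi$ and any kernel in $\mathcal P$, the definition of $\sigma$ and Lemma 11 give

$$\mathbb E[X_h|\omega_h]\ge Q_h^{(j)}(s_h,z^{\theta_h}_{h,s_h})-W_h^{(j)}(s_h)\ge-\frac\epsilon{2H}.$$

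Thus $\boldsymbol V_\pi^{(j)}(s)\ge W_1^{(j)}(s)-\epsilon/2$.

Under $\phi\circ\pi$ and $\mathbb P^j$,

$$\mathbb E[X_h|\omega_h]\le B_h^{(j)}(s_h,z^{\theta_h}_{h,s_h})+c_h-W_h^{(j)}(s_h).$$

If $\theta_h=j$ or $h\le T$, the distribution played is $z^j_{h,s_h}$, and Lemma 11 bounds the right side by $c_h+\epsilon/(2H)$. Otherwise the bound grows by at most $w_h$, because every value of $B_h^{(j)}(s_h,\cdot)$ lies between the smallest and largest entries of $Q_h^{(j)}(s_h,\cdot)$. Sum over $h$, and note that the robust value of $\phi\circ\pi$ is at most its value under $\mathbb P^j$. ∎

**Lemma 13** *Under any joint policy and the kernel $\mathbb P^j$, the following hold.*

*(a) If every row of $\mathbb P^j$ gives the bit $j$ probability at least $(1+\beta)/2$, the majority selector satisfies $\Pr(\theta_h\ne j)\le e^{-\beta^2(h-1)/2}$.*

*(b) The likelihood selector satisfies $\Pr(\theta_h\ne j)\le\prod_{\ell<h}\sqrt{1-\beta_\ell^2}$.*

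**Proof** (a) Each of the $h-1$ bits equals $j$ with conditional probability at least $(1+\beta)/2$. An error requires that at most half of them do. The Azuma–Hoeffding inequality gives the bound.

(b) The probability of $\omega_h$ is $\psi(\omega_h)L^j(\omega_h)$, where the product $\psi$ of the action probabilities does not depend on $j$. On the event $\theta_h\ne j$ we have $L^j\le\sqrt{L^1L^2}$. Hence

$$\Pr(\theta_h\ne j)\le\sum_{\omega_h}\psi(\omega_h)\sqrt{L^1(\omega_h)L^2(\omega_h)}.$$

For distributions $p,q$, the Cauchy–Schwarz inequality gives

$$\sum\sqrt{pq}\le\Big(\sum\min(p,q)\Big)^{1/2}\Big(\sum\max(p,q)\Big)^{1/2}=\sqrt{1-\operatorname{TV}(p,q)^2}.$$

Now sum out $s_h,a_{h-1},s_{h-1},\dots,a_1$ in this order. The sum over $s_{\ell+1}$ contributes a factor of at most $\sqrt{1-\beta_\ell^2}$, and each sum over actions contributes $1$. ∎
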